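# The Stabilization Capacity of Markov Chain Schedulers for Non-Oscillatory Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean-square stabilization through a zero-order hold when the sampling instances are jumps of a time-homogeneous, $n$-state Markov chain that runs independently of the plant. The capacity of such a scheduler is the largest entropy (sum of unstable poles) per sample below which it supports every stabilizable linear plant whose closed right half-plane poles are real. We prove that no scheduler has capacity above $\log(n+1)$. For large $n$, a chain that alternates long and short intervals has capacity at least $\frac34\log n-5\log\log n$. In contrast, the best capacity of a renewal scheduler is $(\frac12+o(1))\log n$, so independent and identically distributed intervals are strictly suboptimal for large $n$. The lower bounds do not depend on the order of the plant, and they hold with noisy output feedback for detectable plants. The star-shaped scheduler of Farokhi and Johansson has capacity at most $\log 3$, whatever its size and rates. If oscillatory unstable poles are admitted, no finite chain guarantees more than half a nat per sample. The optimal leading constant, between $\frac34$ and $1$, is left open.

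## 1 Introduction

### 1.1 Motivation

A continuous-time Markov chain is a simple device for sharing a communication medium: a control loop is sampled whenever the chain makes one of the jumps assigned to it. Farokhi and Johansson [1] designed such a scheduler separately from the control loops. They then bounded the closed-loop performance of stable scalar subsystems in terms of the average sampling frequencies. Higher-order subsystems, the combination of estimation with control, and the zero-order hold were left as open directions.

Separating the two designs is useful only if the scheduler comes with a guarantee that holds for a whole class of plants. For unstable plants, the first guarantee needed is stability. This leads to three questions. How much instability can one sample be guaranteed to offset? How does this amount grow with the number of states of the chain? Which chain should be used?

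A natural answer to the last question is to imitate periodic sampling as closely as possible, with a ring of equal rates. We show that this answer is wrong for large chains.

### 1.2 Related Studies

Markov chains were used for sensor selection in [3]. The scheduler of [1] builds on Brockett's optimal control of observable chains [2], and its infinite-horizon policy produces a time-homogeneous chain on a star graph.

Randomly sampled control loops have a long history [4, 5], surveyed in [9]. Necessary and sufficient tests are available for stability under renewal sampling [6], and for stabilizability under independent intervals [7] or Poisson sampling [8]. Recent work treats periodic sampling with control-dependent noise [10] and robust design under bounded jitter [11]. These tests concern a given plant and a given sampling model. Here, we optimize over all chains of a given size and ask for a guarantee over plants of all orders.

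Our results are closest in form to the data-rate theorems [12, 13] and the thresholds for lossy channels [14, 15]. In our model, however, packets are neither quantized nor lost. The only obstacle is that the controller does not know how long its input will be held. Irregular sampling is known to help intermittent estimation by breaking eigenvalue cycles [19]. The benefit found here is different, since it occurs for positive real poles.

Several tools come from earlier work. Theorem 3.2 combines the variance bound of Aldous and Shepp [18] with the scalar calculation behind the uncertainty threshold principle and control capacity [16, 17]. The test polynomials in Subsection 3.3 are those of the de Boor–Fix functionals for splines [20]. Lemma 4.1 is a variant of the modified Riccati arguments of [14, 15], and Lemma 4.2 uses Wonham's decomposition [22]. The contour identity in Lemma 4.4 follows the standard derivation of orthogonality relations for rational interpolants of Markov functions [21].

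### 1.3 Main Contributions

Call a plant *non-oscillatory* if all its poles in the closed right half-plane are real. Let $h$ be the sum of the real parts of its unstable poles, and let $f$ be the average sampling frequency. The capacity $\operatorname{cap}(\mathcal S)$ of a scheduler $\mathcal S$ is the largest $c$ such that every stabilizable non-oscillatory plant with $h<cf$ can be stabilized in mean square through a zero-order hold. Schedulers are time-homogeneous and independent of the plant.

Our main result is that, for all sufficiently large $n$,
$$
\tfrac34\log n-5\log\log n\ \le\ \sup_{\mathcal S\text{ with at most }n\text{ states}}\operatorname{cap}(\mathcal S)\ \le\ \log(n+1).
$$
The same supremum over renewal schedulers equals $(\frac12+o(1))\log n$, and the ring of equal rates attains it asymptotically.

The lower bound is achieved by one chain, which samples in closely spaced pairs and works for all the plants at once. Its analysis rests on an inequality for exponential sums that involves the sum of the exponents but not their number. The upper bounds allow arbitrary causal controllers that observe both the plant state and the chain. They are worst-case statements: each exhibits a plant that cannot be stabilized.

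We also show that every star scheduler has capacity at most $\log3$, and that the restriction to non-oscillatory plants cannot be removed.

### 1.4 Paper Outline

Section 2 describes the schedulers and their statistics. Section 3 defines capacity and proves the upper bounds. Section 4 proves the lower bounds. Section 5 works out an example, and Section 6 concludes.

### 1.5 Notation

Logarithms are natural, $\mathrm i$ is the imaginary unit, $e_k$ is the $k$-th unit vector, and $\rho(\cdot)$ is the spectral radius. We write $\mathbb E\{X;\mathcal A\}$ for $\mathbb E\{X1_{\mathcal A}\}$. Inequalities between symmetric matrices refer to the semidefinite order. Constants in $O(\cdot)$ are absolute. The positive constants $c_m$ and $C_m$ depend only on $m$ and may change from line to line.

## 2 Stochastic Sensor Scheduling

### 2.1 Scheduling Using Continuous-Time Markov Chains

A *scheduler* is an irreducible Markov chain on $n$ states with generator $D_0+D_1$. The nonzero, entrywise nonnegative matrix $D_1$ contains the rates of the *marked* jumps, which may include jumps from a state to itself. The loop under consideration is sampled at the marked jumps $0=T_0<T_1<\cdots$. Other loops may use other jumps of the same chain.

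Let $\Delta_i=T_{i+1}-T_i$, and let $\varphi_i$ be the state entered at $T_i$. The sequence $(\varphi_i)$ is an irreducible chain on the set $\mathcal J$ of targets of marked jumps. The average sampling frequency is $f=1/\mathbb E\{\Delta_0\}$, computed with $\varphi_0$ stationary. We call the scheduler a *renewal scheduler* if $\mathcal J$ has one element. Its intervals are then independent and identically distributed.

Three examples will be used.

* The **star** of [1] has an idle state $I$ and states $S_1,\dots,S_L$, with arbitrary positive rates between $I$ and each $S_k$. Loop $\ell$ is sampled at the jump $I\to S_\ell$. This is a renewal scheduler.
* The **ring** is a directed cycle of $n$ states with equal rates and one marked jump. This is a renewal scheduler with Erlang intervals.
* The **paired ring** is a directed cycle with $r$ states of exit rate $r/(1-\eta)$ followed by $r$ states of exit rate $r/\eta$. The jump that ends each of the two sections is marked. Its intervals are independent Erlang variables with alternating means $1-\eta$ and $\eta$, so $f=2$.

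### 2.2 Statistics of the Sampling Intervals

For $\varphi,\varphi'\in\mathcal J$, define
$$
M_{\varphi\varphi'}(s)=\mathbb E_\varphi\{e^{s\Delta_0};\ \varphi_1=\varphi'\}.
$$
A law is *phase-type of order $n$* if it is the law of the absorption time of a chain with at most $n$ transient states.

**Lemma 2.1.**

(a) *If $\Delta$ is phase-type of order $n$, then $\operatorname{Var}\Delta\ge(\mathbb E\Delta)^2/n$.*

(b) *For such a $\Delta$ and any $\tau>0$, the law of $\Delta-\tau$ given $\Delta>\tau$ is phase-type of order $n$.*

(c) *If $s$ is real and $0<M_{\varphi\varphi'}(s)<\infty$, then the tilted law*
$$
\mathbb E_\varphi\{e^{s\Delta_0};\ \Delta_0\in\cdot\,,\ \varphi_1=\varphi'\}/M_{\varphi\varphi'}(s)
$$
*is phase-type of order $n$.*

**Proof:** Part (a) is the theorem of [18]. Part (b) follows from the Markov property.

For (c), define $\psi_k=M_{k\varphi'}(s)$ by the same formula for every initial state $k$. Keep only the states that are reachable from $\varphi$ by unmarked jumps and have $\psi_k>0$. On these states, $\psi$ is finite and $(D_0+sI)\psi+D_1e_{\varphi'}=0$. Hence $\operatorname{diag}(\psi)^{-1}(D_0+sI)\operatorname{diag}(\psi)$ has nonnegative off-diagonal entries and nonpositive row sums. The corresponding chain, started at $\varphi$, has absorption density $e^{st}e_\varphi^\top e^{D_0t}D_1e_{\varphi'}/\psi_\varphi$. This is the density of the tilted law. ∎

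**Lemma 2.2.** *If $s\ge0$ and $M(s)$ is finite, then $\rho(M(s))\ge e^{s/f}$.*

**Proof:** Let $\varpi$ be the stationary law of $(\varphi_i)$. Jensen's inequality gives $\varpi^\top M(s)^i\mathbf 1=\mathbb E\{e^{sT_i}\}\ge e^{si/f}$. Take $i$-th roots and let $i\to\infty$. ∎

## 3 Limits on Networked Control

### 3.1 System Model and Controller

A *plant* is a system
$$
\mathrm dz(t)=(Az(t)+Bv(t))\,\mathrm dt+\Sigma\,\mathrm dw(t),
$$
where $(A,B)$ is stabilizable, $\Sigma\Sigma^\top>0$, and $z(0)$ is deterministic. The standard Wiener process $w$ is independent of the chain. The entropy $h$ is the sum of the positive real parts of the eigenvalues of $A$, counted with multiplicity.

The input is held: $v(t)=v_i$ on $[T_i,T_{i+1})$. The value $v_i$ may be any function of the history $\mathcal F_i$ of the plant and the chain up to $T_i$. The scheduler *supports* the plant if some such controller achieves
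$$
\sup_i\ \mathbb E\{\|z(T_i)\|^2+\|v_i\|^2\}<\infty .
$$
Its capacity is
$$
\operatorname{cap}(\mathcal S)=\sup\{c\ge0:\ \mathcal S\text{ supports every non-oscillatory plant with }h<cf\}.
$$
Multiplying all rates of the chain by a constant does not change the capacity.

In the rest of this section, the plant has one input and all eigenvalues of $A$ have the same real part $a>0$. Put $x_i=Az(T_i)+Bv_i$. Then
$$
x_{i+1}=e^{A\Delta_i}x_i+\omega_i+B(v_{i+1}-v_i),\qquad
\omega_i=\int_{T_i}^{T_{i+1}}e^{A(T_{i+1}-t)}A\Sigma\,\mathrm dw(t). \tag{1}
$$
Given $\mathcal F_i$ and the whole path of the chain, the vectors $\omega_i,\omega_{i+1},\dots$ are centered Gaussian. Under a stabilizing controller, $\mathbb E\|x_i\|^2$ is bounded.

### 3.2 Performance Analysis: Arbitrary Schedulers

We first track a quadratic form that the latest input cannot change.

**Lemma 3.1.** *Let $q\ne0$ be a positive semidefinite quadratic form with $q(x+Bu)=q(x)$ for all $x$ and $u$. If the scheduler supports the plant, then $M(2a)$ is finite. Moreover, $\kappa\rho(M(2a))\le1$ for every $\kappa\ge0$ such that*
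$$
\mathbb E_\varphi\{q(e^{A\Delta_0}x);\ \varphi_1=\varphi'\}\ge\kappa M_{\varphi\varphi'}(2a)\,q(x)\quad\text{for all }x,\varphi,\varphi'. \tag{2}
$$

**Proof:** Given $\mathcal F_i$ and the chain, the expectation of $q(x_{i+1})$ is $q(e^{A\Delta_i}x_i)$ plus that of $q(\omega_i)$. For any $y\neq0$, the function $e^{-at}\|y^\top e^{At}\|$ is bounded away from zero on $t\ge0$. Since $A\Sigma$ has full row rank, the noise term is therefore at least a positive multiple of $e^{2a\Delta_i}-1$. It follows that $\mathbb Eq(x_1)>0$. It also follows that $M(2a)$ is finite, because each state of $\mathcal J$ is visited with positive probability.

Let $\psi>0$ be a right Perron vector of $M(2a)$. By (2),
$$
\mathbb E\{\psi_{\varphi_{i+1}}q(x_{i+1})\}\ge\kappa\rho(M(2a))\,\mathbb E\{\psi_{\varphi_i}q(x_i)\}.
$$
Boundedness now gives the claim. ∎

Our test plants are Jordan blocks. Let $A=pI+J$ and $B=e_{m+1}$, where $p>0$, $m\geq1$, and $J$ is the upper shift matrix of size $m+1$. This plant has $h=(m+1)p$.

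Every polynomial $\pi$ of degree at most $m$ can be written uniquely as $\pi(t)=y_\pi^\top e^{-Jt}B$. We regard a vector $x$ as the linear functional $x[\pi]=y_\pi^\top x$, with norm $|x|^2=\sum_{k=0}^mx[t^k]^2$. Then
$$
B[\pi]=\pi(0),\qquad (e^{A\Delta}x)[\pi]=e^{p\Delta}\,x[\pi(\cdot-\Delta)]. \tag{3}
$$
In particular, $q(x)=x[t]^2$ is admissible in Lemma 3.1, and
$$
q(e^{A\Delta}x)=e^{2p\Delta}\big(x[t]-\Delta\,x[1]\big)^2. \tag{4}
$$

**Theorem 3.2.** *Every scheduler with $n$ states has capacity at most $\log(n+1)$.*

**Proof:** Suppose that the Jordan plant with $m=1$ is supported. Let $\tilde\Delta$ have one of the tilted laws of Lemma 2.1(c), with $s=2p$. For all real $y$ and $u$, Lemma 2.1(a) gives
$$
\mathbb E(y-u\tilde\Delta)^2\ge y^2\,\frac{\operatorname{Var}\tilde\Delta}{\mathbb E\tilde\Delta^2}\ge\frac{y^2}{n+1}. \tag{5}
$$
By (4), condition (2) holds with $\kappa=1/(n+1)$. Lemmas 2.2 and 3.1 yield $h=2p\le f\log(n+1)$. ∎

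The star cannot turn additional states into unbounded capacity.

**Corollary 3.3.** *For each loop, every star scheduler has capacity at most $\log3$.*

**Proof:** An interval of loop $\ell$ is the sum of two independent times: the exponential holding time in $S_\ell$, and the passage time from $I$ to $S_\ell$. The density of the latter at $t$ is proportional to the probability of being at $I$ at time $t$ in the chain killed on entering $S_\ell$. That chain is reversible, so this probability is a positive combination of exponentials.

Thus both times are mixtures of exponential variables, and they remain so after tilting. Each has variance at least its squared mean, whence $\operatorname{Var}\tilde\Delta\ge(\mathbb E\tilde\Delta)^2/2$. We may therefore replace $n+1$ by $3$ in (5). ∎

### 3.3 Performance Analysis: Renewal Schedulers

For renewal schedulers, Jordan blocks of higher order halve the bound. The key is that a functional cannot be too small on a polynomial whose roots are the next $m$ sampling instances.

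**Lemma 3.4.** *Let $\delta_1,\dots,\delta_m$ be independent copies of a phase-type variable of order $n$ with mean one and variance at most $1/256$. Put $\tau_k=\delta_1+\dots+\delta_k$ and $\Pi(t)=\prod_{k=1}^m(t-\tau_k)$. Then every functional $x$ satisfies*
$$
\mathbb E\,x[\Pi]^2\ge c_m|x|^2/n .
$$

**Proof:** Let $\delta_0$ be one more independent copy, and put $\xi_k=\delta_0-\delta_k$. Replacing $\delta_k$ by $\delta_0$ turns $\Pi$ into
$$
\Pi_k(t)=\prod_{l<k}(t-\tau_l)\prod_{l\ge k}(t-\tau_l-\xi_k),
$$
which has the same law as $\Pi$. It suffices to bound from below the mean of
$$
W=x[\Pi]^2+\sum_{k=1}^mx[\Pi_k]^2 .
$$

Suppose that $\delta_1,\dots,\delta_m\in[\frac78,\frac98]$ and $\delta_0>\frac12$. Define, almost surely,
$$
E_k=\frac{\Pi_k-\Pi}{\xi_k(1+|\xi_k|)^{m-k}} .
$$
This polynomial has degree less than $m$, has coefficients bounded by $C_m$, and vanishes at $\tau_1,\dots,\tau_{k-1}$. Since $\xi_k>-\frac58$, we have $\tau_l-\tau_k+\xi_k\ge(1+|\xi_k|)/8$ for $l>k$. Hence $|E_k(\tau_k)|\ge c_m$.

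The triangular matrix $[E_k(\tau_l)]$ therefore has an inverse bounded by $C_m$. Consequently, each of $1,t,\dots,t^m$ is a combination of $E_1,\dots,E_m,\Pi$ with coefficients bounded by $C_m$, and
$$
|x|^2\le C_m\Big(x[\Pi]^2+\sum_{k=1}^m\frac{(x[\Pi_k]-x[\Pi])^2}{\xi_k^2}\Big).
$$
For fixed $\delta_1,\dots,\delta_m$ in $[\frac78,\frac98]$, this leaves two possibilities. Either $x[\Pi]^2\ge c_m|x|^2$, or
$$
W\ge c_m|x|^2\min_k\xi_k^2\quad\text{for all }\delta_0>\tfrac12. \tag{6}
$$

Let $\bar\delta$ be the median of $\delta_0$. By Chebyshev's inequality, each of $[\frac78,\bar\delta]$ and $[\bar\delta,\frac98]$ has probability at least $\frac14$, and $\mathbb P\{\delta_0>\frac12\}\ge\frac34$. Given $\delta_0>\frac12$, the variable $\delta_0-\frac12$ has mean at least $\frac12$. Lemma 2.1(a) and (b) thus give
$$
\mathbb E\{(\delta_0-\bar\delta)^2;\ \delta_0>\tfrac12\}\ge\frac{3}{16n}.
$$
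At least half of this expectation comes from one side of $\bar\delta$. With probability at least $4^{-m}$, all of $\delta_1,\dots,\delta_m$ lie in the part of $[\frac78,\frac98]$ on the other side. In that case, $\min_k|\xi_k|\ge|\delta_0-\bar\delta|$ whenever $\delta_0$ is on the first side. Under either possibility in (6), the conditional mean of $W$ is then at least $c_m|x|^2/n$. ∎

**Theorem 3.5.** *For every $m\ge1$, every renewal scheduler with $n$ states has capacity at most*
$$
\frac{m+1}{2m}\log n+C_m .
$$

**Proof:** Normalize $f=1$. Suppose that the Jordan plant of size $m+1$ is supported. We may assume $p\ge4$, since otherwise $h\le C_m$. Put $s=2p-1$. Let $\tilde\Delta$ have the interval law tilted by $e^{s\Delta}$, and let $\mu\ge1$ be its mean.

By (4) and Lemma 3.1, $\min_u\mathbb E\{e^{2p\Delta}(1-u\Delta)^2\}\le1$. The same holds with $s$ in place of $2p$, so
$$
M(s)\operatorname{Var}\tilde\Delta\le\mathbb E\tilde\Delta^2 .
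$$
Since $M(s)\ge e^7$, we get $\operatorname{Var}\tilde\Delta\le\mu^2/256$.

Fix $i$. Put $\tau_k=T_{i+k}-T_i$ and $\Pi(t)=\prod_{k=1}^m(t-\tau_k)$. Each polynomial $\Pi(\cdot+\tau_k)$, $1\le k\le m$, vanishes at zero. Thus (1) and (3), applied $m$ times, give
$$
x_{i+m}[\Pi(\cdot+\tau_m)]=e^{p\tau_m}x_i[\Pi]+\omega,
$$
where $\omega$ is centered given $\mathcal F_i$ and the chain. All intermediate inputs have dropped out.

The left side is at most $(1+\tau_m)^m|x_{i+m}|$ in modulus, and $(1+\tau_m)^{-2m}\ge c_me^{-\tau_m}$. Therefore
$$
\mathbb E\{|x_{i+m}|^2\mid\mathcal F_i\}\ge c_mM(s)^m\,\tilde{\mathbb E}\,x_i[\Pi]^2,
$$
where, under $\tilde{\mathbb E}$, the vector $x_i$ is fixed and the $m$ intervals are independent copies of $\tilde\Delta$.

Apply Lemma 3.4 to the intervals divided by $\mu$ and to the functional $\pi\mapsto\mu^mx_i[\pi(\cdot/\mu)]$, whose norm is at least $|x_i|$. This yields
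$$
\mathbb E|x_{i+m}|^2\ge\frac{c_me^{sm}}{n}\,\mathbb E|x_i|^2 .
$$
As $\mathbb E|x_1|^2>0$, boundedness forces $(2p-1)m\le\log n+C_m$. The claim follows from $h=(m+1)p$. ∎

### 3.4 Performance Analysis: Oscillatory Plants

The next result explains why capacity is defined for non-oscillatory plants.

**Theorem 3.6.** *For every scheduler and every $h>f/2$, there is a single-input plant with complex poles and entropy $h$ that the scheduler does not support.*

**Proof:** Choose an even $d$ and $\epsilon>0$ such that $e^{2h/(df)}(1-1/d-\epsilon)>1$, and put $a=h/d$. Take a real controllable pair with eigenvalues $a+\mathrm i\Omega_k$, where the $\Omega_k$ are $\pm\Omega,\pm2\Omega,\dots,\pm\frac d2\Omega$. In complex modal coordinates with $B=\mathbf 1$, the form
$$
q(x)=\|x\|^2-\frac1d\Big|\sum_kx_k\Big|^2
$$
is admissible in Lemma 3.1. We may assume that $M(2a)$ is finite. The left side of (2) equals
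$$
\Big(1-\frac1d\Big)M_{\varphi\varphi'}(2a)\|x\|^2-\frac1d\sum_{k\ne l}x_k\bar x_l\,M_{\varphi\varphi'}\big(2a+\mathrm i(\Omega_k-\Omega_l)\big).
$$
By the Riemann–Lebesgue lemma, the last term is at most $\epsilon M_{\varphi\varphi'}(2a)\|x\|^2$ in modulus when $\Omega$ is large. Thus (2) holds with $\kappa=1-1/d-\epsilon$. Lemma 2.2 gives $\kappa\rho(M(2a))>1$, so the plant is not supported. ∎

## 4 Networked Control with Ring Schedulers

In this section, the intervals are independent and alternate between two Erlang laws, which coincide for the ring. For $\nu\in\{1,2\}$, let $\theta_\nu$ be the mean and $M_\nu$ the moment generating function of the law of type $\nu$. Write $\nu'=3-\nu$.

### 4.1 Controller and Estimator

Consider first the auxiliary system
$$
x_{i+1}=e^{A\Delta_i}(x_i+bu_i), \tag{7}
$$
with $(A,b)$ a controllable single-input pair. Let $\mathcal M_\nu(G)=\mathbb E\{e^{A\Delta}Ge^{A^\top\Delta}\}$ for an interval of type $\nu$, and assume that these maps are finite.

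**Lemma 4.1.** *Suppose that positive definite matrices $G_1,G_2$ satisfy*
$$
\mathcal M_\nu(G_\nu)=G_{\nu'}+bb^\top,\qquad\nu=1,2. \tag{8}
$$
*Before each interval of type $\nu$, apply $u_i=K_\nu x_i$ with $K_\nu=-b^\top(G_\nu+bb^\top)^{-1}$. Then $\mathbb E\|x_i\|^2$ decays geometrically.*

**Proof:** Put $X_\nu=G_\nu+bb^\top$ and $\beta_\nu=b^\top X_\nu^{-1}b<1$. Direct multiplication gives
$$
(I+bK_\nu)X_\nu(I+bK_\nu)^\top=G_\nu-(1-\beta_\nu)bb^\top .
$$
The closed-loop second-moment map therefore sends $X_\nu$ to $X_{\nu'}-(1-\beta_\nu)\mathcal M_\nu(bb^\top)$. Controllability implies $\mathcal M_\nu(bb^\top)>0$, so this image is at most $\gamma X_{\nu'}$ for some $\gamma<1$. The map is linear and order-preserving, and the claim follows by iteration. ∎

For $H\ge1$, let $\mathcal E_H$ be the set of real exponential sums
$$
g(t)=\sum_{k=1}^d\alpha_ke^{-p_kt},\qquad p_k>0\text{ distinct},\qquad\sum_kp_k\le H,
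$$
where $d$ is arbitrary. For a function $V(s)$, write
$$
V[g]=\sum_{k,l}\alpha_k\alpha_lV(p_k+p_l).
$$
For example, $e^{-\tau s}[g]=g(\tau)^2$ and $(s^2e^{-\tau s})[g]=(g^2)''(\tau)$. Finally, define
$$
Y_\nu=\frac{1+M_{\nu'}}{M_1M_2-1}.
$$
Let $Y_\nu^0$ be the same expression for deterministic intervals, that is, with $e^{\theta_1s}$ and $e^{\theta_2s}$ in place of $M_1$ and $M_2$.

**Lemma 4.2.** *Suppose that $M_1(2H)$ and $M_2(2H)$ are finite and that*
$$
Y_\nu[g]\ge\tfrac12Y_\nu^0[g]\qquad\text{for all }g\in\mathcal E_H,\ \nu=1,2. \tag{9}
$$
*Then the scheduler supports every non-oscillatory plant with $h<H$, using a linear controller. If $(A,C)$ is detectable, the controller needs only the sampling instances, their types, and measurements $y_i=Cz(T_i)+\epsilon_i$, where the $\epsilon_i$ are independent centered noises of bounded variance.*

**Proof:** First let $(A,b)$ in (7) have positive real eigenvalues $p_k$ with sum at most $H$. The operator $\mathcal M_1\mathcal M_2$ has eigenvalues $(M_1M_2)(p_k+p_l)>1$. Hence (8) has a unique solution, which depends continuously on $(A,b)$.

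The same is true of the solution $G_\nu^0$ for deterministic intervals. With $\tau=\theta_1+\theta_2$,
$$
G_\nu^0\ge\sum_{k\ge1}e^{-Ak\tau}bb^\top e^{-A^\top k\tau}>0,
$$
because periodic sampling preserves controllability when the spectrum is real.

If the eigenvalues are distinct, choose coordinates with $A$ diagonal and $b=\mathbf 1$. Then $G_\nu=[Y_\nu(p_k+p_l)]$, and (9) says that $G_\nu\ge\frac12G_\nu^0$. This inequality is independent of coordinates. It extends to repeated eigenvalues by continuity in companion form. Thus Lemma 4.1 applies.

If the eigenvalues are only nonnegative, with sum less than $H$, use the gains for $A+\epsilon I$ with $\epsilon>0$ small. Removing the shift multiplies $x_i$ by $e^{-\epsilon T_i}\le1$.

Now take a general plant. The vector $(z(T_i),v_{i-1})$, with input $u_i=v_i-v_{i-1}$, obeys a noisy multi-input version of (7) for the stabilizable pair
$$
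\mathbf A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad\mathbf B=\begin{bmatrix}0\\I\end{bmatrix}.
$$
Let $\mathcal V_l$ be the smallest $\mathbf A$-invariant subspace containing the stable subspace and the first $l$ columns of $\mathbf B$. Each nonzero quotient $\mathcal V_l/\mathcal V_{l-1}$ is controllable from input $l$ and has nonnegative real eigenvalues with sum at most $h$. Let input $l$ feed back this block only, with the gains found above.

The closed-loop transition matrices $\Phi$ over successive pairs of intervals are independent, identically distributed, square integrable, and block triangular. The products of each diagonal block $\Phi_l$ decay geometrically in mean square. By the Cauchy–Schwarz inequality, every $\mathbb E\{\Phi_l\otimes\Phi_{l'}\}$ has spectral radius below one. Hence so does $\mathbb E\{\Phi\otimes\Phi\}$, and the second moments remain bounded when the noise is added.

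For output feedback, predict the state with the plant model between samples, and correct it by $-L_\nu(y_{i+1}-C\hat z)$ after an interval of type $\nu$. The transition matrix of the estimation error is $(I+L_\nu C)e^{A\Delta_i}$. Its transpose is the closed-loop matrix of (7) for $(A^\top,C^\top)$ with gain $L_\nu^\top$. Transposing a product reverses the order of the intervals, which still alternate. The preceding construction thus provides gains for which the error products decay geometrically in mean square. With $\hat z$ in place of $z$ in the controller, the state and the error again form a block triangular system, and the same argument applies. ∎

### 4.2 Bounds on Exponential Sums

To verify (9), we bound $V[g]$ by samples of $g$, uniformly in the number of terms. Define
$$
\|g\|_\theta^2=\sum_{k\ge0}g(k+\theta)^2,\qquad
\mathcal D_y=\{s:\ 0\le\operatorname{Re}s\le2H+2,\ |\operatorname{Im}s|\le y\}.
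$$
For $g\in\mathcal E_H$, put $\zeta_k=e^{-p_k}$ and
$$
R(\zeta)=\sum_k\frac{\alpha_k}{\zeta-\zeta_k},\qquad
\Theta(\zeta)=\prod_k\frac{\zeta_k-\zeta}{1-\zeta_k\zeta},\qquad
F(w)=-e^{-w}R(e^{-w}).
$$
Let $\mathcal C_y$ be the positively oriented boundary of the rectangle $\frac12\mathcal D_y$. For $0<y\le2\pi$, the only poles of $F$ in this rectangle are the $p_k$, with residues $\alpha_k$. Hence, for $V$ analytic near $\mathcal D_y$,
$$
V[g]=\frac1{(2\pi\mathrm i)^2}\oint_{\mathcal C_y}\oint_{\mathcal C_y}V(w+w')F(w)F(w')\,\mathrm dw\,\mathrm dw'. \tag{10}
$$

**Lemma 4.3.** *Let $g\in\mathcal E_H$, and let $V$ be analytic near $\mathcal D_\pi$.*

(a) *If $|V(s)|\le(1+|s|)^2$ on $\mathcal D_\pi$, then $V[g]=O(e^{2H}\|g\|_0^2)$.*

(b) *If $|V(s)|\le e^{-H\operatorname{Re}s}$ on $\mathcal D_\pi$, then $V[g]=O(\|g\|_0^2)$.*

**Proof:** On the unit circle, $R(\zeta)=\sum_{k\ge0}g(k)\zeta^{-k-1}$. By Parseval's identity,
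$$
\int_{-\pi}^{\pi}|F(\mathrm iy)|\,\mathrm dy\le2\pi\|g\|_0. \tag{11}
$$
The function $\Theta R$ is analytic in the closed unit disk and has Hardy norm $\|g\|_0$. Applying the Cauchy–Schwarz inequality to its power series gives, for $u=\operatorname{Re}w>0$,
$$
|F(w)|\le\frac{\|g\|_0}{|\Theta(e^{-w})|\sqrt{e^{2u}-1}}. \tag{12}
$$

On the right side of the rectangle, $u=H+1$. There, the $k$-th factor of $\Theta$ has modulus at least
$$
\frac{e^{-p_k}-e^{-u}}{1-e^{-p_k-u}}\ge e^{-p_k}\Big(1-\frac{2e^{-u}\sinh p_k}{1-e^{-2}}\Big).
$$
Since $\sum_k2\sinh p_k\le e^H$, the product is at least $e^{-H}/2$. By (12),
$$
|F(w)|\le\|g\|_0\qquad\text{for }\operatorname{Re}w=H+1. \tag{13}
$$

On the horizontal sides of $\mathcal C_\pi$, we have $w=u\pm\mathrm i\pi/2$. The squared modulus of the $k$-th factor is $\cosh(u-p_k)/\cosh(u+p_k)$. This is at least $e^{-2p_k\tanh u}$, as follows by integrating $\tanh(u+t)+\tanh(u-t)\le2\tanh u$ over $0\le t\le p_k$. Therefore
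$$
|F(u\pm\mathrm i\pi/2)|\le\frac{e^{H\min(u,1)}}{\sqrt{e^{2u}-1}}\,\|g\|_0 .
$$
Combining the four sides,
$$
\oint_{\mathcal C_\pi}(1+|w|)^2|F|\,|\mathrm dw|=O(e^H\|g\|_0),\qquad
\oint_{\mathcal C_\pi}e^{-H\operatorname{Re}w}|F|\,|\mathrm dw|=O(\|g\|_0).
$$
Both claims now follow from (10). ∎

The next lemma is the source of the gain from pairing. With samples on a second lattice, the factor $e^{2H}$ drops to about $e^H$.

**Lemma 4.4.** *Let $0<\theta<1$, and let $g\in\mathcal E_H$ satisfy $\|g\|_0^2+\|g\|_\theta^2\le1$. Put $\Gamma^2=He^H/\sin\pi\theta$. Then, for every $V$ analytic near $\mathcal D_{2\pi}$,*
$$
V[g]=O\Big(\Gamma^2\sup_{\mathcal D_{2\pi}}|V|\Big).
$$
*Moreover, $\sup_{t\ge0}|g''(t)|=O(H^2\Gamma)$.*

**Proof:** With the principal branch of $\zeta^\theta$, define
$$
\Psi(\zeta)=\sum_k\frac{\alpha_k\zeta_k^\theta}{\zeta-\zeta_k}-\zeta^\theta R(\zeta).
$$
The poles cancel, so $\Psi$ is bounded and analytic in the unit disk slit along $[-1,0]$. Its jump across the slit at $-x$ is $-2\mathrm i\sin(\pi\theta)\,x^\theta R(-x)$. Its root mean square on the unit circle is at most $\|g\|_\theta+\|g\|_0$.

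Cauchy's theorem for $\Theta R\Psi$ on the slit disk gives
$$
2\sin(\pi\theta)\int_0^1\Theta(-x)R(-x)^2x^\theta\,\mathrm dx
=\Big|\oint_{|\zeta|=1}\Theta R\Psi\,\mathrm d\zeta\Big|\le4\pi .
$$
There is no cancellation on the left, since $R(-x)$ is real and $\Theta(-x)\ge\prod_k\zeta_k\ge e^{-H}$. Using $x^\theta\ge x$, we obtain
$$
\int_0^\infty|F(u\pm\mathrm i\pi)|^2\,\mathrm du=\int_0^1xR(-x)^2\,\mathrm dx\le\frac{2\pi e^H}{\sin\pi\theta}.
$$
Apply the Cauchy–Schwarz inequality on the horizontal sides of $\mathcal C_{2\pi}$, and use (11) and (13) on the vertical sides. This shows that $\oint_{\mathcal C_{2\pi}}|F|\,|\mathrm dw|=O(\Gamma)$. The first claim follows from (10), and the second from
$$
g''(t)=\frac1{2\pi\mathrm i}\oint_{\mathcal C_{2\pi}}w^2e^{-wt}F(w)\,\mathrm dw .\qquad∎
$$

Two elementary facts will be used below. First, multiplying both $Y_\nu$ and $Y_\nu^0$ by $e^{\theta_\nu s}$ does not change condition (9), because it only rescales the coefficients $\alpha_k$. Second,
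$$
\frac1{1-e^{-s}}=O\Big(\frac{1+|s|}{|s|}\Big)\qquad\text{on }\mathcal D_\pi. \tag{14}
$$

### 4.3 Performance Analysis: The Ring

**Theorem 4.5.** *There is an absolute constant $c_0$ such that the ring with $n$ states has capacity at least $\frac12\log n-c_0$.*

**Proof:** Normalize $f=1$ and put $H=\frac12\log n-c_0$. By enlarging $c_0$ at the end, it suffices to treat large $n$ with $H\ge1$. Here $M_1=M_2=(1-s/n)^{-n}$, so $Y_\nu=1/(M_1-1)$ and $(e^sY_\nu^0)[g]=\|g\|_0^2$.

On $\mathcal D_\pi$, the function $\varepsilon(s)=e^s/M_1(s)-1$ is $O(|s|^2/n)$. Using (14),
$$
e^s(Y_\nu-Y_\nu^0)=\frac{\varepsilon}{(1-e^{-s})(1-e^{-s}-\varepsilon e^{-s})}=O\Big(\frac{(1+|s|)^2}{n}\Big).
$$
For large $n$, the only singularity in $\mathcal D_\pi$ is a removable one at zero. Lemma 4.3(a) gives
$$
(e^sY_\nu)[g]=\big(1+O(e^{2H}/n)\big)\|g\|_0^2 .
$$
This proves (9) when $c_0$ is large enough, and Lemma 4.2 applies. ∎

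By marking a different jump for each loop, one ring gives this guarantee to $n$ loops simultaneously.

### 4.4 Performance Analysis: The Paired Ring

After a long interval, the controller knows the timing error that has just occurred. Two updates in quick succession allow it to cancel that error to first order. The next theorem shows that this benefit more than pays for the extra sample.

**Theorem 4.6.** *For all sufficiently large $n$, the paired ring with $r=\lfloor n/2\rfloor$ and $\eta=(\log n)^2/\sqrt n$ has capacity at least*
$$
\tfrac34\log n-5\log\log n .
$$

**Proof:** Put $\Lambda=\log n$, $H=\frac32\Lambda-10\log\Lambda$, and $N=\lceil H\rceil$. Since $f=2$, it suffices to prove (9) for this $H$. We have
$$
\theta_1=1-\eta,\qquad\theta_2=\eta,\qquad M_\nu=(1-\theta_\nu s/r)^{-r}.
$$
Fix $\nu$, and write $\theta=\theta_{\nu'}$ and $P=M_1M_2$. The normalized kernels are
$$
Z=e^{\theta_\nu s}Y_\nu=e^{\theta_\nu s}\,\frac{M_\nu^{-1}+P^{-1}}{1-P^{-1}},\qquad
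Z^0=e^{\theta_\nu s}Y_\nu^0=\frac{1+e^{-\theta s}}{1-e^{-s}}.
$$
Scale $g\in\mathcal E_H$ so that $Z^0[g]=\|g\|_0^2+\|g\|_\theta^2=1$. Lemma 4.4 applies with $\Gamma^2=O(\Lambda e^H/\eta)$. We show that $Z[g]=1+o(1)$, uniformly in $g$, by comparing the expansions
$$
\begin{aligned}
Z&=e^{\theta_\nu s}\sum_{k=0}^{N-1}\big(P^{-k}M_\nu^{-1}+P^{-k-1}\big)+P^{-N}Z,\\
Z^0&=\sum_{k=0}^{N-1}\big(e^{-ks}+e^{-(k+\theta)s}\big)+e^{-Ns}Z^0 .
\end{aligned}
$$

*The tails.* On $\mathcal D_\pi$, the functions $\varepsilon=e^s/P-1$ and $\varepsilon_\nu=e^{\theta_\nu s}/M_\nu-1$ are $O(|s|^2/n)$, and
$$
P^{-N}Z=e^{-Ns}(1+\varepsilon)^N\,\frac{1+\varepsilon_\nu+e^{-\theta s}(1+\varepsilon)}{1-e^{-s}(1+\varepsilon)} .
$$
By (14), the difference $P^{-N}Z-e^{-Ns}Z^0$ is $O(\Lambda^3e^{-N\operatorname{Re}s}/n)$, and its only singularity in $\mathcal D_\pi$ is a removable one at zero. By Lemma 4.3(b), it contributes $O(\Lambda^3/n)$ to $(Z-Z^0)[g]$.

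*The first $2N$ terms.* Each has the form $e^{\theta_\nu s}M_1^{-k_1}M_2^{-k_2}$ with $0\le k_1,k_2\le N$. It corresponds to the term $e^{-\tau s}$ of $Z^0$, where $\tau=k_1\theta_1+k_2\theta_2-\theta_\nu\ge0$. On $\mathcal D_{2\pi}$ we have $|s|=O(\Lambda)$, and expanding the logarithms gives
$$
e^{\theta_\nu s}M_1^{-k_1}M_2^{-k_2}=e^{-\tau s}\Big(1-\frac{k_1\theta_1^2}{2r}s^2+E(s)\Big),
$$
with $E$ analytic and
$$
E(s)=O\Big(\frac{\Lambda^6}{n^2}+\frac{\Lambda^3\eta^2}{n}\Big)=O\Big(\frac{\Lambda^3\eta^2}{n}\Big).
$$
By Lemma 4.4, the $2N$ remainders together contribute $O(\Lambda^4\eta^2\Gamma^2/n)$.

It remains to bound $(s^2e^{-\tau s})[g]=2g'(\tau)^2+2g(\tau)g''(\tau)$ when $k_1\ge1$. Call the points $k$ and $k+\theta$, for integers $k\ge0$, *nodes*. At every node, $|g|\le1$. Every node has another node at distance $\eta$, except the node $0$ when $\nu=2$, and that node has $k_1=0$. The mean value theorem and Lemma 4.4 therefore give
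$$
|g'(\tau)|\le\frac2\eta+O(\eta\Lambda^2\Gamma),\qquad|g(\tau)g''(\tau)|=O(\Lambda^2\Gamma).
$$
Since $2\Lambda^2\Gamma\le\eta^{-2}+\eta^2\Lambda^4\Gamma^2$, we get $(g^2)''(\tau)=O(\eta^{-2}+\eta^2\Lambda^4\Gamma^2)$. The coefficients $k_1\theta_1^2/(2r)$ sum to $O(\Lambda^2/n)$.

Collecting all the contributions,
$$
|Z[g]-1|=O\Big(\frac{\Lambda^3}{n}+\frac{\Lambda^2}{n\eta^2}+\frac{\Lambda^7\eta\,e^H}{n}\Big)=O\Big(\frac1\Lambda\Big),
$$
because $\eta=\Lambda^2n^{-1/2}$ and $e^H=n^{3/2}\Lambda^{-10}$. Hence (9) holds for large $n$, and Lemma 4.2 completes the proof. ∎

We can now state the main result.

**Corollary 4.7.** *For all sufficiently large $n$, the supremum of the capacities of schedulers with at most $n$ states lies between $\frac34\log n-5\log\log n$ and $\log(n+1)$. The supremum over renewal schedulers is $(\frac12+o(1))\log n$. In particular, for large $n$, the paired ring has a larger capacity than every renewal scheduler with at most $n$ states.*

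**Proof:** The first statement combines Theorems 3.2 and 4.6. The second follows from Theorem 4.5 and from Theorem 3.5, letting first $n\to\infty$ and then $m\to\infty$. ∎

The comparison is asymptotic. We have not estimated the value of $n$ from which pairing becomes advantageous.

## 5 Numerical Example

Consider a second-order single-input plant with a double pole at $p>0$, so that $h=2p$. Let it be sampled by the ring with $n$ states, for which $M(s)=(1-s/(nf))^{-n}$. The proof of Theorem 3.2 shows that $M(2p)\le n+1$ is necessary for stabilization.

The strict inequality is sufficient. With $Y=1/(M-1)$, the solution of (8) for the Jordan block is
$$
\begin{bmatrix}Y''(2p)&Y'(2p)\\Y'(2p)&Y(2p)\end{bmatrix}.
$$
Its determinant has the sign of $M'^2-M''(M-1)$ at $2p$, which is that of $n+1-M(2p)$. The hold adds a pole at zero. After shifting all poles by $\epsilon$, the corresponding diagonal entry $Y(2\epsilon)$ tends to infinity as $\epsilon\to0$, while the other entries converge. The solution is thus positive definite for small $\epsilon$, and Lemma 4.1 applies.

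The critical value of $h/f$ is therefore $n\big(1-(n+1)^{-1/n}\big)$. Table 1 compares it with the bound that holds for every chain.

**Table 1.** Critical entropy per sample for a double real pole.

| $n$ | Ring | Upper bound for any $n$-state scheduler |
|---:|---:|---:|
| 2 | 0.845 | 1.099 |
| 10 | 2.132 | 2.398 |
| 71 | 4.150 | 4.277 |
| 1000 | 6.885 | 6.909 |

The largest examples in [1] have 70 loops and 71 states. Suppose that each of 70 loops is a plant of the above type. By Corollary 3.3, a star needs $f\ge0.910\,h$ for each loop, however its rates are tuned. A ring on the same 71 states supports all the loops with $f=0.241\,h$.

## 6 Conclusions

For non-oscillatory plants controlled through a zero-order hold, the best guarantee of a time-homogeneous Markov chain scheduler grows logarithmically with its number of states. This guarantee holds for plants of every order, and it holds under output feedback when the plant is detectable. The structure of the chain matters. Stars have bounded capacity, the best renewal chains have leading constant $\frac12$, and sampling in pairs raises the constant to at least $\frac34$.

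The best constant over all chains is not determined here; it lies between $\frac34$ and $1$. Larger clusters of samples on several time scales may improve the lower bound. It would also be useful to find the least sampling frequency for each individual plant, and to allow the rates of the chain to depend on the plant state.
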